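\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}

\title{Self-auditing Scoring Rules for Performative Binary Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An audit can stop an expert from manipulating an event through its forecast, but the audit of \citet{chan} depends on the very probability that the user wants to learn. We show that a user who sees one outcome can reproduce this deterrent by randomly moving the forecast by at most $\delta$ before publishing it, and we determine the range of payments required. Under drift of unknown constant strength the range is $\Theta(1/\delta)$, against $\exp(\Theta(1/\delta))$ for deterministic edits. If the strength varies with the forecast and has $k$ bounded derivatives, the range is $\exp(\Theta(\delta^{-1/2^k}))$. The lower bounds allow improper rules and arbitrary messages.
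\end{abstract}

\section{Introduction}

A published forecast can change the chance of the event it describes. An expert who is paid according to the outcome may then profit from steering the event, even under a strictly proper scoring rule.

\citet{chan} studies this problem in a binary prediction game. An event has probability $p$, the expert announces $\hat p$, and in the \emph{drift} model the probability becomes $\alpha\hat p+(1-\alpha)p$. Chan obtains truthful reports by combining a fixed salary with an audit, whose expected cost is a Bregman divergence such as $(\hat p-p)^2$. As that paper points out, such an audit presupposes some access to $p$.

We ask whether a user with no access to $p$ or $\alpha$ can make misreports equally costly. The user has one instrument that the original game leaves unused: she controls publication. Given a report of $0.73$, she might toss a coin and publish $0.72$ or $0.74$. We require every such edit to be at most $\delta$, so that an honest report is never turned into a seriously misleading one. We measure the price by the \emph{budget}, the range of the payments she must be prepared to make.

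The best previous result for one expert and one outcome is due to \citet{oesterheld}. Without edits, proper scoring rules can bring the forecast within $\delta$ of a fixed point, and their stakes must vary exponentially in $1/\delta$ to do so. We show that: \textbf{(1) deterministic edits do not remove this exponential cost, even if $\alpha$ has only two possible values}; \textbf{(2) random edits reproduce the audit under drift with budget $\Theta(1/\delta)$}; \textbf{(3) if $\alpha$ depends on the forecast and has $k$ bounded derivatives, the logarithm of the optimal budget is $\Theta(\delta^{-1/2^k})$}. The third statement is the main result. Each additional derivative takes a square root of the logarithm of the budget, and no rule does better.

\section{Formal Model}

\subsection{Drift of Unknown Strength}

Fix $\bar\alpha\in(0,1)$ and $L>0$. A \emph{world} consists of $p\in[0,1]$ and a continuous function $\alpha:[0,1]\to[0,\bar\alpha]$. When $y$ is published, the outcome $x\in\{0,1\}$ has mean
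\[
\phi(y)=\alpha(y)\,y+(1-\alpha(y))\,p .
\]
This combines the pull towards the forecast in Chan's drift model with the forecast-dependent weight in Chan's reversion model. The expert knows the world, and the user knows only a class containing it. Put $w=1-\alpha$, $w_0=1-\bar\alpha$, and
\[
h(y)=\phi(y)-y=w(y)(p-y).
\]
We identify a world with $h$, and write $p(h)$ for its unique zero. We use two families of classes.
\begin{itemize}
\item $\cP_d$ contains the worlds in which $\alpha$ is a polynomial of degree at most $d$. Thus $\cP_0$ is Chan's drift model with unknown $\alpha$.
\item For real $s\ge0$, write $k=\lceil s\rceil$ and $\gamma=s-k+1\in(0,1]$. The class $\cH_0$ contains all worlds. For $s>0$, the H\"older class $\cH_s$ contains those with $|\alpha^{(i)}|\le L$ for $1\le i<k$ and $|\alpha^{(k-1)}(y)-\alpha^{(k-1)}(y')|\le L|y-y'|^\gamma$.
\end{itemize}
The letters $c,C$ and the symbols $O,\Theta,\Omega$ involve positive constants that depend only on the class. We always take $\delta$ sufficiently small.

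\subsection{Editing the Forecast}

A \emph{rule with jitter $\delta$ and budget $B$} has an arbitrary nonempty set of messages. Each message $m$ specifies a reported forecast $\hat p_m\in[0,1]$, a probability distribution $\pi_m$ on $[\hat p_m-\delta,\hat p_m+\delta]\cap[0,1]$, and a measurable payment $f_m(y,x)\in[0,B]$. The expert privately sends $m$. The user publishes $y\sim\pi_m$, observes one outcome $x$, and pays $f_m(y,x)$. The rule is \emph{deterministic} if every $\pi_m$ is a point mass. Ordinary scoring rules have jitter zero.

\subsection{Expected Reward}

Let $\mu_m(dy)=(f_m(y,1)-f_m(y,0))\,\pi_m(dy)$, a signed measure with total variation $\|\mu_m\|\le B$. Writing $\mu(h)=\int h\,d\mu$, the expected reward and its supremum are
\begin{equation}\label{eq:reward}
R(m;h)=a_m+\mu_m(h),\qquad U(h)=\sup_m R(m;h),
\end{equation}
where $a_m\in[0,B]$ does not depend on $h$. This defines a finite convex function $U$ on all continuous functions $h$, with $0\le U\le B$ on worlds.

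Conversely, take any pairs $(a_m,\mu_m)$ with $\mu_m$ supported within $\delta$ of $\hat p_m$, and call $S=\sup_m(|a_m|+\|\mu_m\|)$ their \emph{size}. Publish $y\sim|\mu_m|/\|\mu_m\|$, or $y=\hat p_m$ if $\mu_m=0$, and pay
\[
S+a_m+\|\mu_m\|\,\frac{d\mu_m}{d|\mu_m|}(y)\,(x-y).
\]
This rule has budget $2S$ and gives the rewards \eqref{eq:reward} plus the constant $S$. We can therefore describe a rule by its expected rewards alone.

\begin{definition}
A rule with jitter $\delta$ is \emph{self-auditing} on a class $\cC$ if
\begin{equation}\label{eq:audit}
U(h)-R(m;h)\ \ge\ (\hat p_m-p(h))^2
\end{equation}
for all $h\in\cC$ and all $m$. It is \emph{coarsely self-auditing} if \eqref{eq:audit} holds whenever $|\hat p_m-p(h)|>\delta$. Let $B(\cC,\delta)$ be the infimum of the budgets of self-auditing rules with jitter $\delta$.
\end{definition}

The right side of \eqref{eq:audit} is the loss from misreporting under Chan's fixed salary and quadratic audit. Using another Bregman divergence with curvature between two positive constants only changes $B(\cC,\delta)$ by a constant factor. Under a self-auditing rule every best response reports $p$ exactly, and publication then moves the probability of the event by at most $\bar\alpha\delta$. Best responses exist in all our constructions, since their message sets are compact and their rewards are continuous.

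Define
\[
\kappa(s)=(2-\gamma)\,2^{-k}.
\]
This function equals $2^{-s}$ at the integers and is linear between them.

\begin{theorem}\label{thm:main}
For each integer $d\ge0$ and real $s\ge0$, the following hold as $\delta\to0$.
\begin{enumerate}
\item[(a)] Among deterministic rules, the optimal self-auditing budget on $\cP_0$ is $\exp(\Theta(1/\delta))$.
\item[(b)] $B(\cP_d,\delta)=\Theta(\delta^{-(d+1)})$.
\item[(c)] $B(\cH_s,\delta)=\exp(\Theta(\delta^{-\kappa(s)}))$.
\end{enumerate}
All three lower bounds also hold for coarsely self-auditing rules.
\end{theorem}

Section~\ref{sec:det} proves (a). Section~\ref{sec:upper} gives the rules for (b) and (c), and Section~\ref{sec:lower} gives the matching lower bounds.

\section{Deterministic Edits Need Exponential Budgets}\label{sec:det}

We begin with the facts about incentives that all our lower bounds use.

\begin{lemma}\label{lem:basic}
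Consider a coarsely self-auditing rule on $\cC$ with jitter $\delta$, and let $h\in\cC$.
\begin{enumerate}
\item[(i)] If $R(m;h)>U(h)-\delta^2$, then $|\hat p_m-p(h)|\le\delta$, and $\pi_m$ is supported within $2\delta$ of $p(h)$.
\item[(ii)] If $\tilde h\in\cC$ agrees with $h$ within $2\delta$ of $p(h)$, then $U(\tilde h)=U(h)$.
\item[(iii)] If $X$ is continuous and $u\mapsto U(h+uX)$ is differentiable at $0$, then $\mu_m(X)$ tends to this derivative along any sequence of messages with $R(m;h)\to U(h)$.
\item[(iv)] If $h=(h_++h_-)/2$ with $h_\pm\in\cC$ and $|p(h_\pm)-p(h)|\ge\ell>2\delta$, then
\[
U(h_+)+U(h_-)-2U(h)\ge2(\ell-\delta)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate from the definition. In (ii) the two worlds have the same zero. By (i), both suprema can be restricted to messages supported where the worlds agree. For (iii), we have $U(h+uX)\ge R(m;h)+u\mu_m(X)$, so every limit point of the bounded sequence $\mu_m(X)$ is a subgradient at $0$. For (iv), a message as in (i) has $U(h_\pm)\ge R(m;h_\pm)+(\ell-\delta)^2$. Add these inequalities and let $R(m;h)\to U(h)$.
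\end{proof}

\begin{proposition}\label{prop:det}
There is a deterministic self-auditing rule on $\cP_0$ with jitter $\delta$ and budget $O(e^{1/\delta})$. Conversely, fix two distinct constant drift strengths, and let $\cC$ contain all worlds with either strength. Every deterministic, coarsely self-auditing rule on $\cC$ with jitter $\delta$ has budget $\exp(\Omega(1/\delta))$.
\end{proposition}
\begin{proof}
For the upper bound, let $G(r)=e^{r/\delta}-1$. Given the report $r$, publish $y=r-G(r)/G'(r)$, which lies in $[\max\{0,r-\delta\},r]$. For constant $w$,
\[
G'(r)h(y)=w\,[G(r)+G'(r)(p-r)]\le wG(p)-\frac{w_0}{2\delta^2}(p-r)^2,
\]
with equality at $r=p$. So the reward $(2\delta^2/w_0)G'(r)h(y)$ satisfies \eqref{eq:audit}.

For the lower bound, we let experts with the two strengths imitate one another. Call the two values of $w$ by $w_1<w_2$, and put $\theta=w_2/w_1$ and $\rho=2\delta$. The optimal rewards have the form
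\[
U_i(p)=\sup_m\,[a_m+b_mw_i(p-y_m)],\qquad |b_m|\le B .
\]
They are convex and $B$-Lipschitz. By Lemma~\ref{lem:basic}(iv), one of $U_1(1/4)$ and $U_1(3/4)$ exceeds $U_1(1/2)$ by at least $1/25$. After exchanging the two outcomes if necessary, the right derivative satisfies $U_1'(3/4)\ge4/25$.

Let $\ell=(\theta+2)\rho$ and $\Delta=(2\theta+1)\rho$, and let $p\in[3/4,1-\Delta)$ be a differentiability point of $U_1$. Moving from the world $(p,w_1)$ to $(p+\ell,w_2)$ raises the reward of $m$ by $b_mw_1[\theta\ell+(\theta-1)(p-y_m)]$. Parts (i) and (iii) of Lemma~\ref{lem:basic} therefore give
\[
U_2(p+\ell)\ge U_1(p)+(\theta^2+\theta+1)\rho\,U_1'(p).
\]
In the other direction, a nearly optimal message for $(p+\ell,w_2)$ earns the same reward at $(q,w_1)$, where $q=y_m+\theta(p+\ell-y_m)$. Part (i) gives $q\in[p,p+\Delta]$. Since $U_1$ is increasing on this interval,
\[
U_2(p+\ell)\le U_1(p+\Delta)\le U_1(p)+\Delta\,U_1'(p+\Delta).
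\]
It follows that
\[
U_1'(p+\Delta)\ge\frac{\theta^2+\theta+1}{2\theta+1}\,U_1'(p).
\]
By right continuity this holds for all $p\in[3/4,1-\Delta)$. The factor exceeds $1$, and we can iterate $\Omega(1/\delta)$ times. Since $U_1'\le B$, the result follows.
\end{proof}

In particular, no rule with jitter zero and a finite budget is self-auditing on $\cP_0$.

\section{Random Edits that are Self-auditing}\label{sec:upper}

Randomization lets the expected reward depend on the derivatives of $h$. For a report $r\in[0,1]$, a jitter $\rho\in(0,1)$ and an integer $k\ge1$, consider the nodes
\[
y_l=(1-\rho)r+\rho\,l/k,\qquad l=0,\dots,k .
\]
They lie in $[0,1]$ and within $\rho$ of $r$. Let $I_rh$ be the polynomial of degree at most $k$ that agrees with $h$ at the nodes. By Lagrange's formula, each coefficient of $I_rh$ is a linear combination of the values $h(y_l)$ with weights $O(\rho^{-k})$. The derivative $(I_rh)^{(i)}(r)$ is such a combination with weights $O(\rho^{-i})$.

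In this section we use only $w_0\le w\le2$ about the range of $w$. In particular,
\begin{equation}\label{eq:H}
H(r)\doteq\int_r^p h(y)\,dy\quad\text{satisfies}\quad \frac{w_0}{2}(r-p)^2\le H(r)\le(r-p)^2 .
\end{equation}

\subsection{Polynomial Drift and Reversion}

Chan's reversion model is $\phi(y)=\psi(y)/2+(1-\psi(y))p$, with $\psi(y)=4(y-1/2)^2$. Here $p$ is generally not a fixed point of $\phi$, but \eqref{eq:audit} still makes sense with this $p$ as the target. One rule can serve a user who does not know which model applies.

\begin{proposition}\label{prop:poly-upper}
We have $B(\cP_d,\delta)=O(\delta^{-(d+1)})$. Moreover, a single rule with jitter $\delta$ and budget $O(\delta^{-2})$ satisfies \eqref{eq:audit} both on $\cP_0$ and under reversion. In these rules the message is just the forecast.
\end{proposition}
\begin{proof}
Take $\rho=\delta$ and $k=d+1$, and give the report $r$ the reward $(2/w_0)\int_0^r I_rh$. The size is $O(\delta^{-k})$. On $\cP_d$ we have $I_rh=h$, so reporting $r$ in place of $p$ loses $(2/w_0)H(r)\ge(r-p)^2$.

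For the second claim take $k=2$, so that $I_rh=h$ in both models. Replace the integrand by the tangent line to $I_rh$ at $1/2$. This line is $w\cdot(p-y)$ under drift and $p-y$ under reversion, so the same calculation applies.
\end{proof}

\subsection{Smooth Drift}

It is enough to locate $p$ approximately, because one more reported number then identifies it exactly.

\begin{lemma}\label{lem:refine}
A coarsely self-auditing rule with jitter $\rho$ and size $S$ yields a self-auditing rule on the same class with jitter $2\rho$ and size $O(S+1)$.
\end{lemma}
\begin{proof}
The new messages are pairs $(m,q)$ with $q\in[0,1]$ and $|q-\hat p_m|\le\rho$. The reported forecast is $q$, and the reward is
\[
\frac2{w_0}\Big[R(m;h)+\int_{\hat p_m}^q h\Big]=\frac2{w_0}\big[R(m;h)+H(\hat p_m)\big]-\frac2{w_0}H(q).
\]
By \eqref{eq:H}, it suffices to show that the new supremum is at least the first term on the right. If $|\hat p_m-p|\le\rho$, the message $(m,p)$ attains that term. Otherwise \eqref{eq:audit} and \eqref{eq:H} bound it by $(2/w_0)U(h)$, which the messages $(m',\hat p_{m'})$ approach.
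\end{proof}

The following rule asks the expert for the derivatives of $h$ at $p$. It uses their reported values to cancel the first-order gain from misreporting $p$. A correction of size $\epsilon$ lets an expert who misreports $p$ by $t$ and a derivative by $\Delta$ gain about $\epsilon|t\Delta|$. Since misreporting $p$ already costs about $t^2$, a penalty of order $\epsilon^2\Delta^2$ is enough to remove this gain. That penalty needs a correction of its own, of size $\epsilon^2$, which involves the next derivative. This repeated squaring produces the exponent $2^{-k}$.

\begin{proposition}\label{prop:smooth-upper}
For every $s\ge0$, we have $B(\cH_s,\delta)\le\exp(O(\delta^{-\kappa(s)}))$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:refine}, we need a coarsely self-auditing rule with jitter $\rho=\delta/2$. Write $r$ for its reported forecast and $t=p-r$.

\emph{The case $s=0$.} Choose a constant $T\ge1$ with $2Te^{-T}\le w_0/(2e)$. Let $K=T/\rho$ and $R(r)=e^{Kr}h(r)$. If $t<-\rho$, then $R(r)\le-w_0|t|$, while $R(p)=0$. If $t>\rho$, then
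\[
R(r)\le2e^{Kp}te^{-Kt}\le\frac{w_0e^{Kp}}{2eK},\qquad R(p-1/K)\ge\frac{w_0e^{Kp}}{eK}.
\]
In both cases the loss is at least $ct^2/K$. Scaling by $K/c$ gives the required rule, of size $\exp(O(1/\rho))$.

\emph{The rule for $s>0$.} Now $k\ge1$ and $\kappa=\kappa(s)<1$. Let $A\ge1$ be a constant to be chosen; until then, implied constants do not depend on $A$. Set
\[
K=A\rho^{-\kappa},\qquad \epsilon_0=K^{-1},\qquad \epsilon_1=K^{-2},\qquad \epsilon_{i+1}=A\epsilon_i^2\quad(i\ge1).
\]
By induction $\epsilon_i\le A^{-1}\rho^{2^i\kappa}$, and the sequence is nonincreasing. Put $\eta_1=\epsilon_2$ and $\eta_i=\epsilon_i$ for $i\ge2$, so that every $\eta_i\le AK^{-4}$. On the box $Z=[-2,-w_0]\times[-kL,kL]^{k-1}$ define
\[
g(\beta)=-K^{-2}\beta_1+\sum_{i=1}^k\eta_i\beta_i^2,\qquad
b(\beta)=\frac{Kg(\beta)+\sum_{i=1}^{k-1}g_i(\beta)\beta_{i+1}}{-\beta_1},
\]
where $g_i=\partial g/\partial\beta_i$. Since $K\ge A$, on $Z$ we have
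\begin{equation}\label{eq:sizes}
w_0\le K^2g\le C,\qquad |g_i|\le C\epsilon_i,\qquad b=K^{-1}+O(K^{-2}).
\end{equation}
Let $J_0=h(r)$ and $J_i=(I_rh)^{(i)}(r)$ for $1\le i\le k$. A message is a pair $(r,\beta)\in[0,1]\times Z$, with reward
\[
R(r,\beta)=e^{Kr}\Big[g(\beta)+\sum_{i=1}^kg_i(\beta)(J_i-\beta_i)+b(\beta)J_0\Big].
\]
This has the form \eqref{eq:reward}, with jitter $\rho$ and size $O(e^K\rho^{-k})$.

\emph{Comparison with the truthful message.} Let $z_i=-i\,w^{(i-1)}(p)$ for $1\le i\le k$, so that $z=(z_1,\dots,z_k)\in Z$. Put $z_0=z_{k+1}=0$ and $\bar t=\max\{|t|,\rho\}$. Lemma~\ref{lem:interp} in Appendix~\ref{app} gives $J_i=z_i-z_{i+1}t+\xi_i$ for $0\le i\le k$, where
\begin{equation}\label{eq:xi}
\xi_i=O(\bar t^{\,2})\quad(i\le k-2),\qquad \xi_{k-1}=O(\bar t^{\,1+\gamma}),\qquad \xi_k=O(\bar t\rho^{\gamma-1}).
\end{equation}
We have $\epsilon_{k-1}\le\rho^{1-\gamma/2}/A$ and $\epsilon_k\le\rho^{2-\gamma}/A$. Hence $\epsilon_i|\xi_i|\le C\bar t^{\,2}/A$ for every $i$.

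Put $V=e^{Kp}g(z)$, $\Delta=z-\beta$ and $\Gamma(t)=K^{-2}(e^{Kt}-1-Kt)$. Since $g$ is quadratic, substitution gives
\begin{equation}\label{eq:gap}
e^{-Kr}\big(V-R(r,\beta)\big)=K^2g(z)\Gamma(t)+\sum_{i=1}^k\eta_i\Delta_i^2+t\,\Xi+O(\bar t^{\,2}/A),
\end{equation}
where $\Xi=Kg(z)+\sum_{i=1}^{k-1}g_i(\beta)z_{i+1}+b(\beta)z_1$. By the definition of $b$, this expression vanishes when $z$ is replaced by $\beta$. Subtracting that zero,
\[
\Xi=\big(b(\beta)-K^{-1}\big)\Delta_1+K\sum_{i=1}^k\eta_i(z_i+\beta_i)\Delta_i+\sum_{i=2}^kg_{i-1}(\beta)\Delta_i .
\]
The coefficient of $\Delta_i$ is $O(\sqrt{\eta_i/A})$. This follows from \eqref{eq:sizes} and
\[
K^{-2}=\sqrt{\eta_1/A},\qquad K\eta_i\le\frac AK\sqrt{\eta_i/A},\qquad \epsilon_{i-1}=\sqrt{\eta_i/A}\quad(i\ge2).
\]
Consequently $|t\,\Xi|\le\sum_i\eta_i\Delta_i^2+Ct^2/A$. Applying \eqref{eq:gap} first to a general message and then to $(p,z)$, we obtain
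\begin{equation}\label{eq:two}
V-R(r,\beta)\ge e^{Kr}\big[w_0\Gamma(t)-C\bar t^{\,2}/A\big],\qquad U(h)\ge V-Ce^{Kp}\rho^2/A .
\end{equation}

\emph{Large misreports.} Suppose $|Kt|\ge T$, where $T\ge1$. For fixed $A$ we have $K\rho\to0$ as $\rho\to0$, so $\bar t=|t|$. By \eqref{eq:sizes} and \eqref{eq:xi}, $g_k\xi_k=O(\rho|t|)$, and the other $\xi_i$ are bounded. Since $J_0=w(r)t$, it follows that
\[
K^2e^{-Kr}R(r,\beta)=O(1)+(w(r)+o(1))Kt,
\]
uniformly over worlds and messages. For small $\rho$, this gives
\[
K^2e^{-Kr}R\le C-w_0T/2\quad(Kt\le-T),\qquad K^2e^{-Kp}R\le(C+3Kt)e^{-Kt}\quad(Kt\ge T).
\]
Choose $T$, independently of $A$, so large that $R\le w_0e^{Kp}/(4K^2)$ in both cases. By \eqref{eq:sizes} and \eqref{eq:two}, $U(h)\ge w_0e^{Kp}/(2K^2)$ for small $\rho$. The loss is therefore at least $w_0t^2/(4K^2)$.

\emph{Small misreports.} Suppose $\rho<|t|<T/K$. Then $\Gamma(t)\ge e^{-T}t^2/2$ and $e^{Kp}\le e^Te^{Kr}$, so \eqref{eq:two} gives
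\[
U(h)-R(r,\beta)\ge e^{Kr}t^2\big[w_0e^{-T}/2-C(1+e^T)/A\big].
\]
Fix $A$ so that the bracket is at least $w_0e^{-T}/4$.

Multiplying all rewards by $CK^2$ now gives a coarsely self-auditing rule of size $O(K^2e^K\rho^{-k})=\exp(O(\delta^{-\kappa}))$.
\end{proof}

\section{Lower Bounds on the Budget}\label{sec:lower}

Our plan is to restrict $U$ to a cube of polynomial worlds. Small jitter forces $U$ to depend only weakly on the $k$-th derivative of $h$ at $p$. We show that weak dependence on one derivative implies weak dependence on the previous one, at the cost of a square root. After $k$ steps, this is compatible with \eqref{eq:audit} only if $U$ grows rapidly.

\subsection{A Cube of Worlds}

Take $k=\lceil s\rceil$ for $\cH_s$ and $k=d+1$ for $\cP_d$. For a small constant $\omega\in(0,1/2]$, let
\[
Q=\Big\{y\mapsto(1-\bar\alpha/2)(1/2-y)+\sum_{i=0}^kc_iy^i\ :\ |c_i|\le\omega\Big\},
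\]
with Lebesgue measure normalized so that $|Q|=1$. A smooth $h$ with a zero at $p$ equals $w(y)(p-y)$ for
\begin{equation}\label{eq:w}
w(y)=-\int_0^1h'(p+u(y-p))\,du .
\end{equation}
So for small $\omega$, every $h\in Q$ belongs to the class in question and satisfies $-1\le h'\le-w_0$ and $p(h)\in[1/3,2/3]$. For $\cH_s$, we choose $\omega$ so that these statements remain true after adding any smooth function of $C^{k,\gamma}$ norm at most $\omega$. Adding a constant $u>0$ moves the zero to the right by an amount between $u$ and $u/w_0$.

Write $X_j^q(y)=(y-q)^j$. For each $j\in\{0,\dots,k\}$, the lines $u\mapsto h+uX_j^{p(h)}$ partition $Q$ into segments of parameter length at most $1$. We call them \emph{$j$-segments}. A measurable set that meets every $j$-segment in length at most $\ell$ has measure $O(\ell)$. For $j=0$ this is Fubini's theorem. For $j\ge1$, apply that theorem in the bounded coordinates $(p,z_1,\dots,z_k)\mapsto\sum_{i=1}^kz_iX_i^p$, whose Jacobian has absolute value $|z_1|\in[w_0,1]$.

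\subsection{Growth of Convex Functions on the Cube}

Let $F:Q\to(0,\infty)$ be continuous and convex. It is differentiable almost everywhere. At interior points of differentiability, define
\[
v_j(h)=\frac{DF(h)[X_j^{p(h)}]}{F(h)},\qquad 0\le j\le k .
\]
In particular, $v_0$ is the derivative of $\log F$ along a $0$-segment.

\begin{proposition}\label{prop:growth}
Let $0<\lambda_0\le\varepsilon$. Suppose that, for almost every $h$ with $h\pm\lambda_0\in Q$,
\begin{equation}\label{eq:hyp}
|v_k(h)|\le\varepsilon^{2^k}\Big(1+\frac{F(h+\lambda_0)+F(h-\lambda_0)-2F(h)}{\lambda_0^2F(h)}\Big).
\end{equation}
Then for every $N\ge1$,
\[
\big|\{F>2\min F,\ |v_0|\le N\}\big|\le C(N\varepsilon)^{1/(k+1)},
\]
where $C$ does not depend on $F$, $\lambda_0$, $\varepsilon$ or $N$.
\end{proposition}
\begin{proof}
We use Lemmas~\ref{lem:regular} and~\ref{lem:flat} of Appendix~\ref{app}, which concern convex functions of one variable. Fix $n\ge1$ and $A\ge9$ with
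\begin{equation}\label{eq:A}
A^{k+1}n\varepsilon\le c_*,
\end{equation}
where $c_*\le2^{-k}$ is a small constant to be chosen. Call a set \emph{small} if its measure is $O(1/A)$. We claim that for each $j=k,\dots,0$ there is a constant $C_j\ge1$, independent of $c_*$, such that outside a small set
\begin{equation}\label{eq:claim}
|v_0(h)|\le2^jn\quad\Longrightarrow\quad|v_j(h)|\le\tau_j\doteq C_jA^{k+1-j}n^2\varepsilon^{2^j}.
\end{equation}

For $j=k$, apply Lemma~\ref{lem:regular} on the $0$-segments, with $2^kn$ and $\lambda_0$ in place of $n$ and $\lambda$. This is permitted by \eqref{eq:A}. Outside a small set, $|v_0(h)|\le2^kn$ implies that $h\pm\lambda_0\in Q$ and that the fraction in \eqref{eq:hyp} is at most $4^{k+1}An^2$. This proves the first case.

Assume \eqref{eq:claim} for some $j\ge1$. By \eqref{eq:A}, $\tau_j\le C_jc_*^2$, which is at most $1/2$ for small $c_*$. Put
\[
\lambda=\varepsilon^{2^{j-1}},\qquad h_i=h+i\lambda/j,\qquad p_i=p(h_i)\qquad(0\le i\le j).
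\]
Suppose $|v_0(h)|\le2^{j-1}n$. Since $\lambda\le\varepsilon$, Lemma~\ref{lem:regular} applies again. Outside a small set it gives $h_i\in Q$, $|v_0(h_i)|\le2^jn$, $F(h_i)\le2F(h)$, and
\begin{equation}\label{eq:breg}
F(h_i)-F(h)-DF(h)[h_i-h]\le CAn^2\lambda^2F(h)\le C\tau_jF(h).
\end{equation}
Next discard every $h$ for which some $h_i$ is exceptional for \eqref{eq:claim}, or for Lemma~\ref{lem:flat} on the $j$-segments with $\tau=\tau_j$. Translations preserve measure, so this removes another small set. For the remaining $h$ we have $|v_j(h_i)|\le\tau_j$, and hence
\[
F(h_i\pm X_j^{p_i}/A)\le(1+2\tau_j)F(h_i)\le F(h_i)+4\tau_jF(h).
\]
Convexity at $h$ gives
\[
F(h_i\pm X_j^{p_i}/A)\ge F(h)+DF(h)[h_i-h]\pm DF(h)[X_j^{p_i}]/A .
\]
Together with \eqref{eq:breg}, these inequalities show that
\[
P(q)\doteq DF(h)[X_j^q]/F(h)\quad\text{satisfies}\quad|P(p_i)|\le CA\tau_j\quad(0\le i\le j).
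\]
Now $P$ is a polynomial of degree at most $j$, and $P'(p_0)=-jv_{j-1}(h)$. Consecutive points $p_i$ are between $\lambda/j$ and $\lambda/(jw_0)$ apart. Lagrange's formula therefore gives $|v_{j-1}(h)|\le CA\tau_j/\lambda$. This is \eqref{eq:claim} for $j-1$, with $C_{j-1}=CC_j$, and completes the induction.

Choose a constant $\theta\in(0,1/2]$ such that $\max_j|v_j(h)|\le\theta$ implies $F(h)\le2\min F$. Such a constant exists because $F(\tilde h)\ge F(h)+DF(h)[\tilde h-h]$ for $\tilde h\in Q$, and $\tilde h-h$ has bounded coefficients in the basis $X_0^{p(h)},\dots,X_k^{p(h)}$.

By \eqref{eq:A} and \eqref{eq:claim}, outside a small set $|v_0|\le n$ implies $|v_j|\le C_jc_*n$ for all $j$. Fix $c_*$ so that also $C_jc_*\le\theta$ for all $j$, and take $A=(c_*/(n\varepsilon))^{1/(k+1)}$. Then
\[
S_n\doteq\{|v_0|\le n,\ \max\nolimits_j|v_j|>\theta n\}\quad\text{satisfies}\quad|S_n|\le C(n\varepsilon)^{1/(k+1)}.
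\]
If this choice gives $A<9$, the same bound holds trivially after enlarging $C$.

Finally, suppose $F(h)>2\min F$ and $|v_0(h)|\le N$. Let $n$ be the least of $1,2,4,\dots$ with $|v_0(h)|\le n$, so that $n<2N$. If $n=1$, then $h\in S_1$ by the choice of $\theta$. If $n\ge2$, then $|v_0(h)|>n/2$, and so $h\in S_n$. Summing the geometric series proves the proposition.
\end{proof}

We will apply Proposition~\ref{prop:growth} to
\[
F_\sigma=U-\min_QU+\sigma,\qquad\sigma>0,
\]
where $U$ comes from a coarsely self-auditing rule. The set that the proposition leaves out then satisfies
\begin{equation}\label{eq:bottom}
|\{F_\sigma\le2\sigma\}|\le C(\delta+\sqrt\sigma).
\end{equation}
Indeed, suppose this set meets a $0$-segment in the interval with endpoints $h\pm\ell$. If $\ell>2\delta$, Lemma~\ref{lem:basic}(iv) gives $(\ell-\delta)^2\le\sigma$. So $\ell\le2\delta+\sqrt\sigma$ in all cases.

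\subsection{Smooth Drift}

\begin{proposition}\label{prop:smooth-lower}
Every coarsely self-auditing rule on $\cH_s$ with jitter $\delta$ has budget $B\ge\exp(c\,\delta^{-\kappa(s)})$.
\end{proposition}
\begin{proof}
We verify \eqref{eq:hyp} with a bump that affects the rule's optimal reward only when it sits near the zero of $h$. Fix a smooth function $\chi$, supported in $[-4,4]$, with $\chi(u)=u^k$ on $[-3,3]$. Let $\lambda_0=6\delta$, take $h$ with $h\pm\lambda_0\in Q$, and write $p=p(h)$. Set
\[
\zeta(y)=c_0\delta^{k+\gamma}\chi\big((y-p)/\delta\big),\qquad X=c_0\delta^\gamma X_k^p .
\]
For a small constant $c_0\le w_0$, both functions have $C^{k,\gamma}$ norm at most $\omega$. All the functions compared below are therefore worlds in $\cH_s$.

The zero of $h\pm X$ is $p$ if $k\ge1$, and is within $\delta$ of $p$ if $k=0$. Since $\zeta=X$ within $3\delta$ of $p$, Lemma~\ref{lem:basic}(ii) gives $U(h\pm X)=U(h\pm\zeta)$. The zeros of $h+\lambda_0$ and $h-\lambda_0$ are at least $6\delta$ from $p$, so $\zeta$ vanishes within $2\delta$ of each. Convexity and Lemma~\ref{lem:basic}(ii) now give
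\begin{align*}
U(h\pm X)=U(h\pm\zeta)&\le\tfrac12U(h+\lambda_0\pm\zeta)+\tfrac12U(h-\lambda_0\pm\zeta)\\
&=\tfrac12U(h+\lambda_0)+\tfrac12U(h-\lambda_0).
\end{align*}
Let $F=F_\sigma$ with $\sigma=\delta^2$. At a point of differentiability, $U(h\pm X)\ge U(h)\pm DF(h)[X]$. Hence
\begin{equation}\label{eq:top}
|v_k(h)|\le\frac{18}{c_0}\,\delta^{2-\gamma}\cdot\frac{F(h+\lambda_0)+F(h-\lambda_0)-2F(h)}{\lambda_0^2F(h)} .
\end{equation}
So \eqref{eq:hyp} holds with $\varepsilon=C\delta^{\kappa(s)}\ge\lambda_0$.

Take $N=c/\varepsilon$ with $c$ small. By Proposition~\ref{prop:growth} and \eqref{eq:bottom}, $|v_0|>N$ on at least half of $Q$. Along each $0$-segment, $\log F$ has at most two monotone pieces, and its values lie in an interval of length $\log(1+B/\delta^2)$. Therefore
\[
N/2\le\int_Q|v_0|\le C\log(1+B/\delta^2).
\]
Since $\log(1/\delta)=o(\delta^{-\kappa(s)})$, this proves the claim.
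\end{proof}

\subsection{Polynomial Drift}

\begin{proposition}\label{prop:poly-lower}
Every coarsely self-auditing rule on $\cP_d$ with jitter $\delta$ has budget $B\ge c\,\delta^{-(d+1)}$.
\end{proposition}
\begin{proof}
Here $k=d+1$. Put $\eta=B(2\delta)^k$; we must show that $\eta\ge c$. Parts (i) and (iii) of Lemma~\ref{lem:basic} give $|DF_\sigma(h)[X_k^{p(h)}]|\le\eta$ almost everywhere. So for each $\sigma\ge\eta$, the function $F_\sigma$ satisfies \eqref{eq:hyp} with $\lambda_0=\varepsilon=(\eta/\sigma)^{2^{-k}}\le1$.

Consider the layer
\[
\Lambda_\sigma=\{\sigma<U-\min\nolimits_QU\le2\sigma\}=\{2\sigma<F_\sigma\le3\sigma\},
\]
and take $N=\varepsilon^{-1/2}$. By Proposition~\ref{prop:growth}, the part of the layer with $|v_0|\le N$ has measure $O(\varepsilon^{1/(2k+2)})$. On each $0$-segment, the integral of $|v_0|$ over the layer is at most $2\log(3/2)$. So the rest of the layer has measure $O(1/N)$. Thus
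\[
|\Lambda_\sigma|\le C(\eta/\sigma)^\nu,\qquad\nu=2^{-k}/(2k+2).
\]
By \eqref{eq:bottom}, there is a constant $\sigma_0>0$ such that $U-\min_QU>\sigma_0$ on at least half of $Q$. If $\eta\ge\sigma_0$ we are done. Otherwise, summing over $\sigma=\sigma_0,2\sigma_0,4\sigma_0,\dots$ gives $1/2\le C(\eta/\sigma_0)^\nu$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Two Extensions}\label{sec:ext}

\textbf{Must the forecast be self-fulfilling?} No. Consider all $C^1$ maps $\phi:[0,1]\to[0,1]$ with $|\phi'|\le\bar\alpha$ such that $\phi'$ obeys the derivative and H\"older bounds imposed on $\alpha$ in $\cH_s$. Let the target $p$ be the fixed point of $\phi$. By \eqref{eq:w}, $w$ takes values in $[w_0,2]$ and obeys the same derivative and H\"older bounds, so Proposition~\ref{prop:smooth-upper} applies. For small $\omega$, all the worlds used in Proposition~\ref{prop:smooth-lower} belong to this class. The optimal budget for these contractions is therefore also $\exp(\Theta(\delta^{-\kappa(s)}))$.

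\medskip\noindent
\textbf{What if large edits are allowed with a small probability $\eta$?} Budget $O(1/\eta)$ is then enough for all worlds. With probability $\eta$, publish a uniform $y\in[0,1]$ and pay $\frac{2}{\eta w_0}\mathbf 1\{y\le\hat p\}(x-y)$ on top of a fixed salary; otherwise publish $\hat p$ and pay the salary. The loss from misreporting is $(2/w_0)H(\hat p)$.

Conversely, every such coarsely self-auditing rule on $\cH_s$ has
\[
B\ge\min\big\{\delta^4/\eta,\ \exp(c\,\delta^{-\kappa(s)})\big\}.
\]
Indeed, Lemma~\ref{lem:basic}(iv) is unchanged, and Lemma~\ref{lem:basic}(ii) holds up to an error $\eta B\|\tilde h-h\|_\infty$. In the proof of Proposition~\ref{prop:smooth-lower} these norms are $O(\delta^\gamma)$, so \eqref{eq:top} gains a term $O(\eta B/\delta^2)$. If $\eta B\le\delta^4$, this term is $O(\delta^2)$, and \eqref{eq:hyp} still holds with $\varepsilon=C\delta^{\kappa(s)}$.

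\section{Related Work}

The drift, reversion and audit models are those of \citet{chan}, within the framework of performative prediction \citep{perdomo20}. The closest results are Theorems 5 and 6 of \citet{oesterheld}. They construct exponential proper scoring rules that elicit approximate fixed points of Lipschitz maps, and show that proper rules need exponentially varying stakes to do so. We borrow their exponential weight in Propositions~\ref{prop:det} and~\ref{prop:smooth-upper}. Our case $s=0$ shows that an exponential cost persists with improper rules, additional messages and random edits. Our cases $s>0$ reduce that cost by the optimal amount, while the user learns $p$ exactly and the published forecast remains $\delta$-accurate.

Randomization is a familiar remedy when reports affect decisions. \citet{othman} identify the incentive problem caused by deterministic decision rules, and \citet{chen} solve it with full-support randomization and inverse probability weights. \citet{armstrong} score an oracle on occasions when its answer is withheld. The $O(1/\eta)$ rule in Section~\ref{sec:ext} is an instance of these ideas. Our question concerns randomization confined to a small neighborhood of the report. Other remedies use additional resources: \citet{boeken} score with unbiased estimates of a divergence computed from a sample of outcomes, and \citet{hudson} uses competing experts. Randomized predictors also appear in \citet{perdomo25} and \citet{farina}, where the aim is to learn a calibrated or stable predictor. \citet{cowgill} and \citet{loven} study experts with a direct stake in the decision that their report triggers.

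Several ingredients are standard. These include the convexity of the optimal reward \citep{rochet,gneiting}, the construction of a score by integrating an identification function \citep{osband}, and the estimation of a derivative from one randomly perturbed evaluation \citep{flaxman}. The obstruction in Proposition~\ref{prop:det} is related to the classical examples of convex preferences that have no concave utility; see \citet{kannai}. The square root in Proposition~\ref{prop:growth} arises as in Landau's inequality between a function and its first two derivatives. To our knowledge, the rates in Theorem~\ref{thm:main}(b) and (c) are new.

\section{Conclusion}

A user can reproduce the incentives of an audit from one outcome, without knowing the true probability, if she may slightly randomize what she publishes. We found the optimal budget up to constant factors for polynomial drift strengths, and its logarithm up to constant factors for every H\"older class. For constant drift, randomization reduces the budget from exponential to linear in $1/\delta$.

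The results rely on a risk-neutral expert, a private report, and a user who can commit to her randomization. The rule for smooth drift also asks the expert for derivatives of the response, which may be harder to know than $p$. We have not determined the leading constants, the rate for analytic drift strengths, or whether $O(\delta^{-2})$ is optimal when drift and reversion are both possible. The corresponding questions for more than two outcomes remain open.

\appendix

\section{Appendix}
\subsection{Omitted Proofs}\label{app}

\begin{lemma}\label{lem:interp}
Let $s>0$. In the notation of Proposition~\ref{prop:smooth-upper}, the errors $\xi_i=J_i-z_i+z_{i+1}t$ satisfy \eqref{eq:xi}.
\end{lemma}
\begin{proof}
We have $\xi_0=(w(r)-w(p))t$. This is $O(|t|^{1+\gamma})$ if $k=1$ and $O(t^2)$ if $k\ge2$.

Now let $1\le i\le k$. Let $W$ be the Taylor polynomial of $w$ at $p$ of degree $k-1$, and put $E=w-W$ and $P(y)=(p-y)W(y)$. Then $P^{(i)}(p)=z_i$, and so $P^{(i)}(r)=z_i-z_{i+1}t+O(t^2)$. Taylor's theorem gives $|E^{(l)}(r)|\le C|t|^{s-l}$ for $0\le l<k$.

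Let $E_r$ be the Taylor polynomial of $E$ at $r$ of degree $k-1$. At each node $y$ we have $|E(y)-E_r(y)|\le C\rho^s$ and $|p-y|\le2\bar t$, so
\[
h(y)=P(y)+(p-y)E_r(y)+O(\bar t\rho^s).
\]
Interpolation reproduces the first two terms, since they have degree at most $k$. Using $E_r^{(k)}=0$ when $i=k$, we obtain
\begin{align*}
J_i&=P^{(i)}(r)+tE_r^{(i)}(r)-iE^{(i-1)}(r)+O(\bar t\rho^{s-i})\\
&=z_i-z_{i+1}t+O\big(t^2+|t|^{s+1-i}+\bar t\rho^{s-i}\big).
\end{align*}
The exponent $s-i$ is at least $1$ for $i\le k-2$, equals $\gamma$ for $i=k-1$, and equals $\gamma-1$ for $i=k$. Since $|t|,\rho\le\bar t\le1$ and $\bar t^{\,\gamma}\le\bar t\rho^{\gamma-1}$, these cases give \eqref{eq:xi}.
\end{proof}

In the last two lemmas, $f$ is a positive, continuous, convex function on a compact interval $I$ of length at most $1$. On the interior of $I$, we let $f'$ be the right derivative and put $v=f'/f$.

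\begin{lemma}\label{lem:regular}
Let $n\ge1$, $A\ge9$ and $0<\lambda\le1/(An)$. Outside a set of length $32/A$, every $x\in I$ with $|v(x)|\le n$ satisfies the following for all $|u|\le\lambda$: the point $x+u$ is interior to $I$, and
\[
|v(x+u)|\le2n,\qquad f(x+u)\le2f(x),\qquad f(x+u)-f(x)-uf'(x)\le2An^2\lambda^2f(x).
\]
\end{lemma}
\begin{proof}
Let $\bar v$ be $v$ clipped to $[-3n,3n]$, and let $\Psi(x)=\bar v(x)+9n^2x$. This function is nondecreasing. For smooth $f$, this follows from $v'=f''/f-v^2\ge-v^2$. For general $f$, mollification gives monotonicity on the points of differentiability, and right continuity extends it to all interior points.

The total increase of $\Psi$ is at most $15n^2$. Discard the points within $\lambda$ of an endpoint of $I$, which have total length at most $2/A$. Over the remaining points, the integral of $\Psi(x+\lambda)-\Psi(x-\lambda)$ is at most $30n^2\lambda$. So this difference is at most $An^2\lambda$ outside a further set of length $30/A$.

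For any other $x$ and any $|u|\le\lambda$, we then have $|\bar v(x+u)-\bar v(x)|\le An^2\lambda\le n$, using $A\ge9$. If $|v(x)|\le n$, it follows that $|\bar v(x+u)|\le2n$, so no clipping occurs on $[x-\lambda,x+\lambda]$. Hence $\ell=\log(f(x+u)/f(x))$ satisfies
\[
|\ell|\le2n\lambda\le2/9,\qquad|\ell-uv(x)|\le An^2\lambda^2 .
\]
The last two claims follow from $e^\ell\le1+\ell+\ell^2$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $A>0$ and $0\le\tau\le1/2$. Outside a set of length $2/A$, every $x\in I$ with $|v(x)|\le\tau$ satisfies $x\pm1/A\in I$ and $f(x\pm1/A)\le(1+2\tau)f(x)$.
\end{lemma}
\begin{proof}
If $|v(x)|\le\tau$, convexity gives $\min f\ge(1-\tau)f(x)$. So $x$ belongs to the interval $\{f\le(1+2\tau)\min f\}$. Discard the points of this interval within $1/A$ of its endpoints. For every remaining $x$, both $x+1/A$ and $x-1/A$ lie in the same interval, which proves the claim.
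\end{proof}

\end{document}
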